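# Loss of derivatives in solving two point boundary value problems for wave equations via stationary action and Yosida approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary action approach to two point boundary value problems for the wave equation $\ddot x=-\Lambda x$ replaces $\Lambda$ by its Yosida approximation $\Lambda(\mathcal I+\mu^2\Lambda)^{-1}$, and lets $\mu\to0$ along a sequence. It is shown that the smoothness of the data needed for this limit depends on the sequence. Let $d$ be the growth exponent of the distinct frequencies, and let $\mu_i=i^{-a}$. For strings, cubes and almost all rectangular boxes, and for almost every horizon, the critical number of additional derivatives is $d+\frac{d+3}{2a}$ for the solution, and $d-1+\max\{\frac{d+3}{2a},\frac{a+3}{3a+1}\}$ for the operators defining the action kernel. In the same setting, the convergence exponent of the solution and the Hausdorff dimension of its exceptional horizons are determined. For the Dirichlet Laplacian on any smooth bounded domain, the kernel operators lose at least one third of a derivative, for every sequence and every nonresonant horizon. This corrects convergence statements in a preprint of Dower and McEneaney. Finally, when $\mu^2$ is imaginary, the approximate solutions are shown to converge, on any horizon, precisely when a finite energy solution exists.

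## 1 Introduction

Hamilton's principle identifies the motions of an energy conserving system with the stationary points of an action functional. The stationary value, regarded as a function of the two end points, is a kernel whose gradient supplies the initial momentum needed to travel between them. This observation has been developed into a method for solving two point boundary value problems (TPBVPs) for finite dimensional systems [1], for the vibrating string [2], and in [3] for the lossless wave equation

$$\ddot x=-\Lambda x.\tag{1}$$

Here $\Lambda$ is an unbounded, positive, self-adjoint operator with compact inverse on a Hilbert space $\mathscr X$. In order to obtain an action that is concave on short horizons, the method replaces $\Lambda$ by $\Lambda(\mathcal I+\mu^2\Lambda)^{-1}$. The parameter $\mu$ is then sent to zero along a sequence $S=\{\mu_i\}$.

For the initial value problem, this limit exists for all finite energy data and every $S$. The kernel and the TPBVP solution, however, contain small divisors that move with $\mu$. This raises the following question:

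> *How smooth must the boundary data be for the approximations to converge, and does the answer depend on $S$?*

Small divisors in the exact TPBVP have been studied since Bourgin and Duffin [4]. For the string, the critical loss is one derivative at almost every horizon, see Vest [5]. The measure and dimension of the exceptional periods for a related problem on tori are found in [6]. Singular perturbations of the wave equation are considered in [7], in connection with nonuniqueness. For the Yosida limit itself, [3, Lemmas 4.3, 5.1, 5.2] assert that, for every $S$ and all but countably many horizons, the kernel operators converge without loss and the solutions converge with a loss of one derivative. These assertions are shown here to be false, and the correct exponents are determined for strings, cubes and almost all boxes. The exponents depend on the decay of $S$, as they do for pointwise convergence of Schrödinger means along sequences of times [8].

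Two types of resonance are responsible. First, a mode that is nearly resonant for (1) becomes exactly resonant at some small $\mu$, and a slowly decreasing sequence must pass very close to that value. Second, the approximate frequencies accumulate at $1/\mu$, and so are densely packed around the last resonance below $1/\mu$. The second effect cannot be avoided by making $S$ sparse. The competition between the two produces the maximum in the kernel exponent.

The operators are defined and the main results stated in Section 2. The two resonances are analysed in Section 3, and the required metric Diophantine estimates are proved in Section 4. Section 5 treats convergence rates, exceptional horizons, a complex variant of the approximation, and examples. Conclusions follow in Section 6. Throughout, $|E|$ is Lebesgue measure, $\dim$ is Hausdorff dimension, and $\mathrm i$ is the imaginary unit. Constants implied by $\lesssim$ and $\asymp$ may depend on $\Lambda$, $S$, the horizon (or a compact interval containing it) and fixed exponents, but not on running indices or scales.

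## 2 Exact and approximate solution operators

Let $\omega_1^2<\omega_2^2<\cdots$ be the *distinct* eigenvalues of $\Lambda$, with eigenprojections $\Pi_n$. The numbers $\omega_n>0$ are called frequencies. For $s\ge0$, let $\mathscr X_s\doteq\operatorname{dom}(\Lambda^{s/2})$, with $\|x\|_s\doteq\|\Lambda^{s/2}x\|$. Define

$$d\doteq\inf\Big\{v>0\ \Big|\ \sum_n\omega_n^{-v}<\infty\Big\}.$$

It is assumed that $1\le d<\infty$.

The frequencies of the Yosida approximation are $\omega_{n,\mu}\doteq f_\mu(\omega_n)$, where $f_\mu(y)\doteq(y^{-2}+\mu^2)^{-1/2}$. For $y>0$, $\mu>0$ and $0\le\nu\le\mu$, elementary calculus yields

$$0\le f_\nu(y)-f_\mu(y)\le\tfrac12y^3(\mu^2-\nu^2),\tag{2}$$

$$0<\mu^{-1}-f_\mu(y)\le\tfrac12\mu^{-3}y^{-2},\qquad 0<f_\mu'(y)\le(\mu y)^{-3},\tag{3}$$

$$\max\{y^{-1},\mu\}\le1/f_\mu(y)\le y^{-1}+\mu.\tag{4}$$

The action kernel of [3] on horizon $t$ is the quadratic form $\frac12\langle x,\mathcal P_t^\mu x\rangle_1+\langle x,\mathcal Q_t^\mu z\rangle_1+\frac12\langle z,\mathcal P_t^\mu z\rangle_1$, in which

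$$\mathcal P_t^\mu\doteq-\sum_n\frac{\cot(\omega_{n,\mu}t)}{\omega_{n,\mu}}\,\Pi_n,\qquad\mathcal Q_t^\mu\doteq\sum_n\frac{\csc(\omega_{n,\mu}t)}{\omega_{n,\mu}}\,\Pi_n.$$

The associated initial momentum, denoted by $\pi_0^\mu$ in [3], is

$$\mathcal K_t^\mu(x,z)\doteq\sum_n\omega_n\,\frac{\Pi_nz-\cos(\omega_{n,\mu}t)\,\Pi_nx}{\sin(\omega_{n,\mu}t)}.\tag{5}$$

For $\mu=0$, this is the initial velocity that carries (1) from $x$ at time $0$ to $z$ at time $t$, provided that the series converges in $\mathscr X$.

Let $S=\{\mu_i\}\subset(0,1]$ decrease strictly to zero, and write

$$D_n\doteq|\sin(\omega_nt)|,\qquad D_{n,i}\doteq|\sin(\omega_{n,\mu_i}t)|.$$

A horizon $t>0$ is *admissible* if $D_n$, $D_{n,i}$ and $\sin(t/\mu_i)$ are nonzero for all $n,i$. This excludes only countably many horizons, and every horizon allowed in [3, Lemmas 5.1, 5.2] is admissible. For admissible $t$, define three losses, with $\inf\emptyset=\infty$:

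$$\begin{aligned}
\sigma(t)&\doteq\inf\{s\ge0\mid\textstyle\sup_n\omega_n^{-s}/D_n<\infty\},\\
\sigma_S(t)&\doteq\inf\{s\ge0\mid\mathcal K_t^{\mu_i}(x,z)\text{ converges in }\mathscr X\text{ for all }x,z\in\mathscr X_{1+s}\},\\
\kappa_S(t)&\doteq\inf\{s\ge0\mid\mathcal P_t^{\mu_i}z,\ \mathcal Q_t^{\mu_i}z\text{ converge in }\mathscr X_1\text{ for all }z\in\mathscr X_{1+s}\}.
\end{aligned}$$

The first is the loss for the exact TPBVP. The other two are governed by

$$A_i(s)\doteq\sup_n\frac{\omega_n^{-s}}{D_{n,i}},\qquad B_i(s)\doteq\sup_n\frac{\omega_n^{-s}}{\omega_{n,\mu_i}D_{n,i}}.$$

**Lemma 2.1.** *Given admissible $t$ and $s\ge0$, the convergence defining $\sigma_S(t)$ holds if and only if $\sup_iA_i(s)<\infty$. The convergence defining $\kappa_S(t)$ holds if and only if $\sup_iB_i(s)<\infty$. The limits are obtained by setting $\mu=0$. Moreover,*

$$\sigma_S(t)\ge\sigma(t),\qquad\kappa_S(t)\ge\sigma_S(t)-1.\tag{6}$$

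*Proof.* For fixed $i$, $D_{n,i}\to|\sin(t/\mu_i)|>0$ as $n\to\infty$, so $A_i(s)$ and $B_i(s)$ are finite. Between the indicated spaces, the norm of $\mathcal K_t^{\mu_i}$ lies in $[A_i(s),\sqrt2A_i(s)]$. The norm of $\mathcal Q_t^{\mu_i}$ is $B_i(s)$, and that of $\mathcal P_t^{\mu_i}$ is no larger. All three operators converge on finite sums of eigenvectors, so the Banach–Steinhaus theorem yields the equivalences and the limits. The inequalities (6) follow from $\lim_iD_{n,i}=D_n$ and $B_i(s)\ge A_i(s+1)$. ∎

The sequence $S$ has *order* $a\in[0,\infty)$ if

$$\mu_i=i^{-a+o(1)},\qquad\mu_i-\mu_{i+1}=i^{-a-1+o(1)}.$$

It has order $\infty$ if $\mu_i=O(i^{-a})$ for every $a$. For example, $1/\log(i+2)$, $i^{-a}$ and $2^{-i}$ have orders $0$, $a$ and $\infty$.

The operator $\Lambda$ is called *regular* if it has the following two properties.

**(R1)** $\sigma(t)=d$ for almost every $t$.

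**(R2)** For each $v\in(0,d)$ and all large $W$, the set $G_{W,v}\doteq\{y\in[W,2W]\mid\min_n|y-\omega_n|\le W^{1-v}\}$ satisfies $|G_{W,v}|\gtrsim W$.

Neither property involves the approximation. The main results are as follows.

**Theorem 2.2.** *Let $\Lambda$ be regular, and let $S$ have order $a\in[0,\infty]$. For almost every $t>0$,*

$$\sigma_S(t)=d+\frac{d+3}{2a},\qquad\kappa_S(t)=d-1+\max\Big\{\frac{d+3}{2a},\ \frac{a+3}{3a+1}\Big\}.\tag{7}$$

*For $a=0$ both values are infinite. For $a=\infty$ they are $d$ and $d-\frac23$.*

**Theorem 2.3.** *The operator $\Lambda$ is regular in each of the following cases.*

*(i) $d=1$ and the gaps $\omega_{n+1}-\omega_n$ are bounded. This includes the string, and $1-\Delta$ on a round sphere of any dimension.*

*(ii) $\Lambda$ is the Dirichlet Laplacian on a box in $\mathbb R^m$, $m\ge2$, whose squared side lengths have rational ratios. Here $d=2$.*

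*(iii) $\Lambda$ is the Dirichlet Laplacian on a box in $\mathbb R^m$, $m\ge2$, for almost every choice of side lengths. Here $d=m$.*

## 3 Loss of derivatives via resonance

### 3.1 An obstruction on every horizon

The accumulation of approximate frequencies at $1/\mu$ gives a bound that involves no Diophantine property of $t$.

**Theorem 3.1.** *Suppose that $\omega_{n+1}-\omega_n\lesssim\omega_n^{1-g}$ for some $g>0$. Then, for every sequence $S$ and every admissible $t$,*

$$\sigma_S(t)\ge g,\qquad\kappa_S(t)\ge g-\tfrac23.$$

*If the gaps are bounded, the norms of $\mathcal P_t^{\mu_i}$ and $\mathcal Q_t^{\mu_i}$ on $\mathscr X_1$ are $\gtrsim\mu_i^{-1/2}$ for all large $i$.*

*Proof.* Fix $t$, and let $\mu=\mu_i$ be small. Choose $k\in\mathbb N$ with $\pi\le t/\mu-k\pi<2\pi$, and define $y$ by $f_\mu(y)\,t=k\pi$. Then

$$y^{-2}=(t/k\pi)^2-\mu^2\asymp\mu^3.$$

The gap hypothesis provides $n$ with $|\omega_n-y|\lesssim y^{1-g}$. By (3),

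$$D_{n,i}\lesssim(\mu y)^{-3}y^{1-g}\asymp y^{-g}.$$

Hence $A_i(s)\gtrsim y^{g-s}$, and (4) gives $B_i(s)\gtrsim\mu y^{g-s}\asymp y^{g-s-2/3}$. As $y\to\infty$, Lemma 2.1 yields the first assertion. The second is the case $g=1$, $s=0$, noting that $|\cos(\omega_{n,\mu}t)|\to1$. ∎

**Remark 3.2.** For the Dirichlet Laplacian on a smooth bounded domain in $\mathbb R^m$, the number of frequencies up to $W$, counted with multiplicity, is $cW^m+O(W^{m-1})$ with $c>0$, see [9]. The gaps are therefore bounded. They are also bounded on any box, since integer multiples of frequencies are frequencies.

On all these domains, Theorem 3.1 contradicts the uniform bound and the strong convergence asserted in [3, Lemmas 4.3, 5.1], for every horizon allowed there. The proof of the former uses an inequality $|\beta\rho-j|\ge|\beta b-j|$, where $b$ is an integer rounding of $\rho$. This fails when $\beta\rho$ is very close to $j$. The convergence of the solution groups in [3] is unaffected. □

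### 3.2 Upper bounds

The upper bounds hold without regularity of $\Lambda$, and without any condition on the spacing of $S$.

**Lemma 3.3.** *For almost every $t$, $\sigma(t)\le d$. If $\sum_i\mu_i^\beta<\infty$ for some $\beta>0$, then for almost every $t$,*

$$\sigma_S(t)\le d+\frac{\beta(d+3)}2,\qquad\kappa_S(t)\le d-1+\max\Big\{\frac{\beta(d+3)}2,\ \frac{1+3\beta}{3+\beta}\Big\}.$$

*Proof.* Fix $v>d$ and a compact interval $J\subset(0,\infty)$. Uniformly for $y\ge f_1(\omega_1)$,

$$\{t\in J\mid|\sin(yt)|\le\epsilon\}\ \text{ is covered by $O(y)$ intervals of length $O(\epsilon/y)$.}\tag{8}$$

By the Borel–Cantelli lemma, for almost every admissible $t$ there is $c\in(0,t]$ such that, for all $n,i$,

$$D_n\ge c\,\omega_n^{-v},\qquad D_{n,i}\ge c\,\omega_n^{-v}\mu_i^\beta,\qquad|\sin(t/\mu_i)|\ge c\,\mu_i^\beta.\tag{9}$$

The first inequality does not involve $S$, and gives $\sigma(t)\le v$.

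Write $\mu=\mu_i$, and set

$$U\doteq\big(c/(t\mu^2)\big)^{1/(v+3)},\qquad V\doteq(t/c)^{1/2}\mu^{-(3+\beta)/2}\ge1/\mu.$$

Applying (2) and (3) respectively, (9) implies that

$$D_{n,i}\ge\tfrac c2\,\omega_n^{-v}\ \text{ if }\omega_n\le U,\qquad D_{n,i}\ge\tfrac c2\,\mu^\beta\ \text{ if }\omega_n\ge V.\tag{10}$$

For $s\ge v$, use (10) when $\omega_n\le U$ and (9) otherwise. This gives

$$A_i(s)\lesssim1+U^{v-s}\mu^{-\beta}\lesssim1+\mu^{2(s-v)/(v+3)-\beta},$$

which is bounded if $s\ge v+\beta(v+3)/2$.

Next, suppose that $s\ge v-1+\max\{\beta(v+3)/2,\,(1+3\beta)/(3+\beta)\}$. By (4),

$$B_i(s)\le2A_i(s+1)+2\sup_{\omega_n\ge1/\mu}\mu\,\omega_n^{-s}/D_{n,i}.$$

The first term has just been bounded. By (9) and (10), the second is at most a constant times

$$\max_{1/\mu\le y\le V}\mu^{1-\beta}y^{v-s}\lesssim\mu^{1-\beta+s-v}+\mu^{1-\beta+(s-v)(3+\beta)/2}.$$

Both exponents are nonnegative by the choice of $s$. Apply Lemma 2.1, and let $v\downarrow d$ along a sequence. ∎

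### 3.3 Lower bounds

The following form of a lemma of Cassels [10] is used twice. Here $CI$ denotes the concentric dilate of an interval $I$.

**Lemma 3.4.** *Let $I_j$ be intervals with $|I_j|\to0$. Let $E_j\subset CI_j$ be measurable with $|E_j|\ge c|I_j|$, for fixed $c,C>0$. Then almost every point of $\limsup I_j$ belongs to $\limsup E_j$.*

*Proof.* A point of $\limsup I_j$ is not a density point of the complement of $\bigcup_{j\ge N}E_j$, for any $N$. The assertion follows from the Lebesgue density theorem. ∎

The first resonance amplifies the small divisors of the exact problem, for any $\Lambda$.

**Lemma 3.5.** *Let $S$ have order $a\in[0,\infty)$, and let $v>0$. For almost every $t$ with $\sigma(t)>v$, there is a sequence of pairs $(n,i)$, both tending to infinity, along which*

$$\mu_i^2\asymp\omega_n^{-v-3},\qquad D_n\asymp\omega_n^{-v},\qquad D_{n,i}\le\omega_n^{-v}\,i^{-1+o(1)}.\tag{11}$$

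*In particular, $\sigma_S(t)\ge v+(v+3)/(2a)$.*

*Proof.* Restrict $t$ to a compact interval in $(0,\infty)$. If $\sigma(t)>v$, then $|\omega_nt-k\pi|<\omega_n^{-v}$ for infinitely many pairs $(n,k)$. By Lemma 3.4, almost every such $t$ also satisfies

$$\omega_n^{-v}<\omega_nt-k\pi<2\omega_n^{-v}$$

for infinitely many pairs. For these pairs $D_n\asymp\omega_n^{-v}$. Define $\nu>0$ by

$$\nu^2\doteq(t/k\pi)^2-\omega_n^{-2}\asymp\omega_n^{-v-3},$$

so that $f_\nu(\omega_n)\,t=k\pi$. For large $n$, choose $i$ with $\mu_{i+1}<\nu\le\mu_i$. Since $1-\mu_{i+1}/\mu_i=i^{-1+o(1)}$, it follows that $\mu_i\asymp\nu$. By (2),

$$D_{n,i}\le\tfrac t2\,\omega_n^3(\mu_i^2-\mu_{i+1}^2)=\omega_n^{-v}\,i^{-1+o(1)}.$$

This proves (11). As $\omega_n=i^{2a/(v+3)+o(1)}$, it also gives $A_i(s)\ge i^{1-2a(s-v)/(v+3)+o(1)}$, and the final assertion follows. ∎

The second resonance is strongest when $t/\mu_i$ is itself close to a multiple of $\pi$. The next lemma, proved in Section 4.1, quantifies how close it becomes.

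**Lemma 3.6.** *Let $\gamma\in(0,1]$, and suppose that $y_j=j^{1/\gamma+o(1)}$, with $y_{j+1}-y_j\ge1$ for all large $j$. Given $\beta\in(0,\gamma)$, almost every $t>0$ satisfies $|\sin(y_jt)|\le y_j^{-\beta}$ for infinitely many $j$.*

**Lemma 3.7.** *Suppose that (R2) holds and $S$ has order $a\in(1,\infty]$. For almost every $t$,*

$$\kappa_S(t)\ge d-1+\frac{a+3}{3a+1},$$

*where the fraction is $\frac13$ if $a=\infty$.*

*Proof.* Fix $v\in(0,d)$ and a compact interval $J\subset(0,\infty)$. Fix $\beta\in(0,1/a)$ if $a<\infty$, and put $\beta=0$ otherwise. For $k\pi\mu_i\in J$, let $I_{i,k}$ be the interval with centre $k\pi\mu_i$ and radius $\pi\mu_i^{1+\beta}$.

Almost every point of $J$ lies in infinitely many of these intervals. This is immediate if $\beta=0$. Otherwise it follows from Lemma 3.6 with $y_i=1/\mu_i$ and $\gamma=1/a$, because $y_{i+1}-y_i=i^{a-1+o(1)}$.

Write $\mu=\mu_i$, $W\doteq\mu^{-(3+\beta)/2}$ and $\Phi(y)\doteq k\pi/f_\mu(y)$. For $y\in[W,2W]$, both $k$ and $f_\mu(y)$ are $\asymp1/\mu$. Consequently,

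$$0<\Phi(y)-k\pi\mu\le\frac{k\pi}{2\mu y^2}\lesssim\mu^{1+\beta},\qquad|\Phi'(y)|=\frac{k\pi f_\mu(y)}{y^3}\asymp\frac{\mu^{1+\beta}}W.$$

By (R2), the sets $E_{i,k}\doteq\Phi(G_{W,v})$ satisfy the hypotheses of Lemma 3.4 for large $i$. Almost every $t\in J$ therefore lies in infinitely many of them.

If $t\in E_{i,k}$, then $f_\mu(y)\,t=k\pi$ for some $y\in[W,2W]$ within $W^{1-v}$ of a frequency $\omega_n$. By (3) and (4),

$$D_{n,i}\lesssim(\mu W)^{-3}W^{1-v}=\mu^\beta W^{-v},\qquad B_i(s)\gtrsim\mu^{1-\beta}W^{v-s}.$$

The last expression tends to infinity if $s<v-1+(1+3\beta)/(3+\beta)$. Let $v\uparrow d$ and, if $a<\infty$, let $\beta\uparrow1/a$, along sequences. ∎

*Proof [Theorem 2.2].* If $a>0$, then $\sum_i\mu_i^\beta<\infty$ for every $\beta>1/a$. Lemma 3.3 thus gives the upper bounds in (7).

The lower bound for $\sigma_S$ follows from (R1) and Lemma 3.5 if $a<\infty$, and from (R1) and (6) if $a=\infty$. By (6), it implies that $\kappa_S(t)\ge d-1+(d+3)/(2a)$. For $a\le1$ this is the required bound, since the first entry of the maximum is then the larger. For $a>1$, Lemma 3.7 supplies the second entry. ∎

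## 4 Verification of regularity

Property (R1) concerns approximation of $t/\pi$ by the ratios $k/\omega_n$. A direct second moment argument loses logarithmic factors on the square, because sums of two squares have density zero. These factors are absorbed here by writing $k=qp$, with $p$ prime, and averaging over a short factor $q$. Fourier analysis in $\log t$ is used as in Bourgain [11], and splitting off a short factor is a device familiar from Matomäki and Radziwiłł [12].

### 4.1 Approximation by integer dilates

Consider a sequence of pairs $(F,T)$, where $T\to\infty$ and $F$ is a finite family of real numbers, with repetitions allowed. An ordered pair of members of $F$ is *close* if their distance is at most $1/T$. The family is *spread at scale $T$* if it has at least $T^{1-o(1)}$ members and at most $T^{1+o(1)}$ close pairs.

Two classical estimates are required. For integers $2\le R<R'\le2R$, and absolute constants $c,C>0$,

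$$\Big|\sum_{R<q\le R'}q^{-\mathrm i\tau}\Big|\le\begin{cases}CR/|\tau|,&0<|\tau|\le R,\\[1mm] CR^{\,1-c(\log R/\log|\tau|)^2},&|\tau|\ge R.\end{cases}\tag{12}$$

The first follows from the Kusmin–Landau inequality [13, Theorem 2.1]. The second is Vinogradov's bound, see [14, Theorem 2].

**Lemma 4.1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $F$ is spread at scale $T$, has bounded diameter, and satisfies $\max F\le-\eta\log T$ for a fixed $\eta>0$. Let $J$ be a fixed interval of length $h\le1$. Then the set of points of $J$ within $1/T$ of $F+\log\mathbb N$ eventually has measure at least $c_0h$.*

*Proof.* Write $J=[u_0,u_0+h]$. A fixed proportion of $F$ lies in some interval $[b,b+h/4]$. Replace $F$ by this subfamily, which is still spread.

Let $\phi$ be the average of the uniform probability densities on the intervals of length $1/T$ centred at the members of $F$. Only close pairs contribute to $\|\phi\|_2^2$, so that

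$$\|\phi\|_2^2\le T^{o(1)},\qquad|\widehat\phi(\tau)|\le\min\{1,2T/|\tau|\},$$

where $\widehat\phi(\tau)\doteq\int\phi(u)e^{-\mathrm i\tau u}\,du$.

Put $R\doteq\lfloor\exp(u_0-b+h/4)\rfloor\gtrsim T^\eta$. Let $\psi(u)$ be the average of $\phi(u-\log q)$ over the integers $q\in(R,e^{h/4}R]$. Eventually there are at least $hR/5$ such integers, and $\psi$ is a probability density supported in the set described in the statement.

Now $\widehat\psi=\widehat\phi\,\chi$, where $\chi(\tau)$ is the average of $q^{-\mathrm i\tau}$. By (12), $|\chi(\tau)|\le\min\{1,5C/(h|\tau|)\}$ for $|\tau|\le R$. Also, $|\chi(\tau)|\lesssim T^{-\delta}$ for $R\le|\tau|\le T^2$, with some $\delta=\delta(\eta)>0$. Hence

$$2\pi\|\psi\|_2^2\le\frac{20C}h+O\big(T^{-2\delta}\|\phi\|_2^2\big)+\int_{|\tau|\ge T^2}\frac{4T^2}{\tau^2}\,d\tau\le\frac{20C}h+8+o(1).$$

The assertion follows from $1\le|\operatorname{supp}\psi|\,\|\psi\|_2^2$. ∎

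Given $\eta\in(0,1)$, a scale $W$ and a finite family $Y$ of numbers $y\asymp W$, define

$$H\doteq W^{1-\eta},\qquad F(Y)\doteq\big(\log(p/y)\ \big|\ y\in Y,\ p\in[H,2H]\text{ prime}\big).$$

This family has $\asymp\#Y\,H/\log H$ members.

**Lemma 4.2.** *Suppose that, along a sequence $W\to\infty$, $F(Y)$ is spread at a scale $T\le W^{O(1)}$. Then almost every $t>0$ satisfies $\min_{y\in Y}|\sin(yt)|\lesssim W/T$ for infinitely many $W$.*

*Proof.* Write $t=\pi e^u$. If $u$ is within $1/T$ of $\log(qp/y)$, then $|yt-\pi qp|\lesssim W/T$. By Lemma 4.1, the set of $u$ for which this happens infinitely often occupies a proportion at least $c_0$ of every interval of length at most one. Its complement has no density points, and so is null. ∎

*Proof [Lemma 3.6].* Fix $\eta>0$ with $2\eta<\gamma-\beta$. By the pigeonhole principle, there is a sequence $W\to\infty$ for which $[W,2W]$ contains $N\ge W^{\gamma-o(1)}$ of the terms $y_j$. Note that $N\le W+1$.

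Retain every $\lceil W^\eta\rceil$-th of these terms. The resulting set $Y$ is $W^\eta$-separated, and has $M\asymp NW^{-\eta}\lesssim H$ elements. Put $T\doteq MH$, and consider a close pair $\log(p/y)$, $\log(p'/y')$.

If $p=p'$, then $|y-y'|\lesssim W^\eta/M$, so that $y=y'$ for large $W$. The fractions $p/p'$ with $p\ne p'$ are distinct, and are $\gtrsim H^{-2}$ apart. Each $(y,y')$ therefore admits $O(1+H^2/T)=O(H/M)$ of them.

There are thus $O(T)$ close pairs, and $F(Y)$ is spread at scale $T$. Apply Lemma 4.2, noting that $W/T\le W^{2\eta-\gamma+o(1)}$. ∎

### 4.2 Strings and boxes

*Proof [Theorem 2.3].* By Lemma 3.3, only the inequality $\sigma(t)\ge d$ is required for (R1).

*Case (i).* Property (R2) is immediate. Since the gaps are bounded, there is a subsequence of frequencies $y_j\asymp j$ with gaps at least one. Lemma 3.6 with $\gamma=1$ gives (R1).

*Reduction for boxes.* It suffices to construct, for $W=2^j$, families $Y$ of frequencies $y\asymp W$ such that, for every rational $\eta\in(0,1)$,

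$$\log Y\text{ is spread at scale }W^d,\qquad F(Y)\text{ is spread at scale }T\doteq W^dH.\tag{13}$$

Indeed, Lemma 4.2 then gives $\sigma(t)\ge d-\eta$ almost everywhere, and (R1) follows.

For (R2), fix $v<d$ and choose $\eta$ with $(1-\eta)d>v$. Given any sequence $Z\to\infty$, choose powers of two $W\asymp Z^{1-\eta}$. Apply Lemma 4.1 to $\log(Y/Z)$, at scale $W^d$, with $J=[0,\log2]$. It shows that a fixed proportion of $[Z,2Z]$ lies within $O(ZW^{-d})=o(Z^{1-v})$ of an integer multiple of a member of $Y$. On a box such multiples are frequencies, and (R2) follows.

*Case (ii).* The eigenvalues are $\vartheta\sum_lc_ln_l^2$, with $\vartheta>0$ and $c_l\in\mathbb N$ fixed. In particular, $d\le2$. Let $Y$ be the set of distinct frequencies obtained from $n_1,n_2\in[W,2W]$ and $n_l=1$ for $l\ge3$.

An integer $N$ has at most $N^{o(1)}$ representations by a fixed positive definite binary quadratic form. Hence $\#Y=W^{2-o(1)}$ and $d=2$. The set $\log Y$ has gaps $\gtrsim W^{-2}$, which gives the first part of (13).

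Write $y^2=\vartheta N$, so that $N\asymp W^2$ is an integer. A close pair in $F(Y)$ satisfies

$$|p^2N'-p'^2N|\lesssim H^2W^2/T=H.$$

If $p=p'$, then $N=N'$ for large $W$. If $p\ne p'$, each of the $O(H)$ possible values of $p^2N'-p'^2N$ fixes $N$ modulo $p^2$, and $N$ then fixes $N'$. The number of close pairs is therefore

$$O\big(T+H^2\cdot H\cdot W^2/H^2\big)=O(T),$$

and (13) holds.

*Case (iii).* The frequencies are $y_{\mathbf n}=(\sum_l\theta_ln_l^2)^{1/2}$, where $\pi\theta_l^{-1/2}$ are the side lengths. Clearly $d\le m$. Let $\theta$ vary in a compact box in $(0,\infty)^m$. Let $Y$ be the family indexed by $\mathbf n\in\mathbb N^m\cap[W,2W]^m$, and put $T=W^mH$.

For $\mathbf n\ne\mathbf n'$, the set of $\theta$ with $|\log(y_{\mathbf n}/y_{\mathbf n'})|\le W^{-m}$ has measure $O(W^{1-m}/|\mathbf n-\mathbf n'|)$. Summing over $\mathbf n,\mathbf n'$ shows that the mean number of close pairs in $\log Y$ at scale $W^m$ is $O(W^m)$. It follows that the mean number of close pairs in $F(Y)$ with $p=p'$ is $O(T)$.

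For $p\ne p'$, put $\mathbf b\doteq p\mathbf n'-p'\mathbf n$. A close pair satisfies

$$\Big|\sum_l\theta_l\,b_l\,(pn_l'+p'n_l)\Big|\lesssim H^2W^2/T.$$

If $\mathbf b\ne0$, this confines $\theta$ to a set of measure $O(HW/(T|\mathbf b|))$. Given $p,p'$, each $\mathbf b$ arises from $O((W/H)^m)$ pairs $(\mathbf n,\mathbf n')$, since it fixes $\mathbf n$ modulo $p$. The mean number of these close pairs is thus at most a constant times

$$H^2\Big(\frac WH\Big)^m\Big(1+\frac{HW}T\sum_{0<|\mathbf b|\lesssim HW}\frac1{|\mathbf b|}\Big)\lesssim H^{2-m}W^m\,(1+H^{m-1})\lesssim T.$$

By Markov's inequality and the Borel–Cantelli lemma, for almost every $\theta$ and every rational $\eta$, the two counts are $O(j^2W^m)$ and $O(j^2T)$. The first bound and the Cauchy–Schwarz inequality show that $Y$ contains $W^{m-o(1)}$ distinct values. Hence $d=m$, and (13) holds. ∎

**Remark 4.3.** For almost all rectangles, (R1) is close to the results of [6] and [11, Section 5]. For a prescribed irrational rectangle, it is a one parameter quantitative Oppenheim problem, of the type solved in [11] under the Lindelöf hypothesis. Regularity of every rectangle is not claimed here. □

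## 5 Application to solving a TPBVP

### 5.1 Rates and exceptional horizons

In this subsection, $\Lambda$ satisfies (R1), $S$ has order $a\in(0,\infty)$, and $s_*\doteq d+(d+3)/(2a)$. Let $e_i(s)$ be the norm of $\mathcal K_t^{\mu_i}-\mathcal K_t^0$ from $\mathscr X_{1+s}\times\mathscr X_{1+s}$ to $\mathscr X$.

**Theorem 5.1.** *Under these assumptions, for almost every $t$ and every $s>s_*$,*

$$\liminf_{i\to\infty}\frac{\log e_i(s)}{\log\mu_i}=\min\Big\{2,\ \frac{2(s-s_*)}{d+3}\Big\}.$$

*Proof.* Fix rational $v\in(d,s)$ and $\beta>1/a$, and use the notation of the proof of Lemma 3.3. If $\omega_n\le U$, then $|\sin|\ge\frac c2\omega_n^{-v}$ throughout $[\omega_{n,\mu}t,\omega_nt]$. The derivatives of $\csc$ and $\cot$ are bounded in modulus by $\sin^{-2}$. By (2), their increments over this interval are $O(\mu^2\omega_n^{2v+3})$. Using (9) for $\omega_n>U$,

$$e_i(s)\lesssim\sup_{\omega_n\le U}\mu^2\omega_n^{2v+3-s}+U^{v-s}\mu^{-\beta}\lesssim\mu^2+\mu^{2(s-v)/(v+3)-\beta}.$$

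Letting $v\downarrow d$ and $\beta\downarrow1/a$ shows that the limit inferior is at least the stated value.

Conversely, the first mode gives $e_i(s)\gtrsim\mu_i^2$, since the derivative of $\cot$ never vanishes. For rational $v\in(0,d)$, the pairs in (11) give

$$e_i(s)\ge\omega_n^{-s}\big(D_{n,i}^{-1}-D_n^{-1}\big)\ge\mu_i^{2(s-v)/(v+3)-1/a+o(1)}.$$

Let $v\uparrow d$. ∎

**Theorem 5.2.** *Under the same assumptions, given $s>s_*$, let $v>d$ be the solution of*

$$s=v+\frac{(v+1)(v+3)}{2a(d+1)}.$$

*Then*

$$\dim\{t\text{ admissible}\mid\sigma_S(t)\ge s\}=\frac{d+1}{v+1}.$$

The lower bound uses the mass transference principle of Koivusalo and Rams [15, Corollary 3.4]. Let $I_j$ be subintervals of a unit interval, with $|I_j|\to0$ and $\limsup I_j$ of full measure. Let $E_j\subset I_j$ be open, with Hausdorff content $\mathcal H_\infty^\alpha(E_j)\ge|I_j|$ for some fixed $\alpha\in(0,1)$. The principle states that $\dim\limsup E_j\ge\alpha$.

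*Proof.* Put $\alpha\doteq(d+1)/(v+1)<1$ and $\rho\doteq(v+3)/(2a)$. The equation for $v$ is equivalent to

$$(s+1)\alpha-\rho=(v+1)\alpha=d+1.\tag{14}$$

*Upper bound.* Fix $\alpha'\in(\alpha,1)$, $s'\in(v,s)$, and a compact interval of horizons. For admissible $t$ and fixed $n$, $\inf_iD_{n,i}>0$. Hence $\sigma_S(t)\ge s$ implies that $t$ belongs to infinitely many of the sets

$$Z_n\doteq\{t\mid D_{n,i}<\omega_n^{-s'}\text{ for some }i\}.$$

Cover the contribution of each $i\le\omega_n^\rho$ by (8). For $i>\omega_n^\rho$, (2) gives $D_n\le\omega_n^{-v+o(1)}$, so that one further application of (8) covers all these indices together. The sum of the $\alpha'$-th powers of the lengths in this cover of $Z_n$ is at most a constant times

$$\omega_n^{1+\rho-(s'+1)\alpha'}+\omega_n^{1-(v+1)\alpha'+o(1)}.$$

By (14), both exponents are less than $-d$ if $s'$ is close to $s$. The sum over $n$ then converges, so that $\dim\limsup Z_n\le\alpha'$.

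*Lower bound.* Fix $\alpha'\in(0,\alpha)$, and choose $u\in(0,d)$ with $(d+1)\alpha'/\alpha<u+1$. Consider the intervals $I_{n,k}\subset[1,2]$ with centre $k\pi/\omega_n$ and radius $\omega_n^{-1-u}$. By (R1), their limit superior has full measure in $[1,2]$.

Write $\omega=\omega_n$, $N\doteq\lceil\omega^\rho\rceil$ and $r\doteq\omega^{-1-s}$. Define

$$t_i\doteq k\pi/\omega_{n,\mu_i},\qquad E_{n,k}\doteq\bigcup_{N\le i<2N}(t_i-r,\,t_i+r).$$

In this range $\mu_i^2=\omega^{-v-3+o(1)}$, and the derivative of $k\pi/f_\mu(\omega)$ with respect to $\mu^2$ is $\asymp\omega^2$. The points $t_i$ therefore lie within $\omega^{-v-1+o(1)}$ of $k\pi/\omega$, and their least spacing is $\Delta=\omega^{-v-1+o(1)}/N$. Since $s-v=\rho/\alpha>\rho$, it follows for large $n$ that $2r<\Delta$ and $E_{n,k}\subset I_{n,k}$.

Distribute unit mass uniformly on $E_{n,k}$. An interval of length $\ell$ receives mass $O(\ell/(Nr))$ if $\ell\le r$, mass $O(1/N)$ if $r\le\ell\le\Delta$, and mass $O(\min\{1,\ell/(N\Delta)\})$ if $\ell\ge\Delta$. Consequently, by (14),

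$$\mathcal H_\infty^{\alpha'}(E_{n,k})\gtrsim\min\{Nr^{\alpha'},(N\Delta)^{\alpha'}\}\ge\omega^{-(d+1)\alpha'/\alpha+o(1)}.$$

The content therefore exceeds $|I_{n,k}|$ for large $n$, and $\dim\limsup E_{n,k}\ge\alpha'$.

Every $t\in E_{n,k}$ satisfies $D_{n,i}\le\omega_n^{-s}$ for some $i$. Thus every admissible point of $\limsup E_{n,k}$ has $\sigma_S(t)\ge s$. Letting $\alpha'\to\alpha$ in both bounds completes the proof. ∎

### 5.2 A complex Yosida parameter

All of the resonances above occur at real values of $\mu^2$. As in the limiting absorption principle, they can be avoided by approaching zero from another direction. Complexify $\mathscr X$, take $\mu^2=\mathrm i\epsilon$ with $\epsilon\in(0,1]$, and use $\omega_{n,\mu}=\omega_n(1+\mathrm i\epsilon\omega_n^2)^{-1/2}$ in (5). The action is then complex, so that its interpretation as an optimal control payoff is lost.

**Theorem 5.3.** *Let $\Lambda$ be any operator as in (1), and fix $t>0$ and $x,z\in\mathscr X_1$. Let $\mu^2=\mathrm i\epsilon$, with $\epsilon\downarrow0$. If some initial velocity in $\mathscr X$ solves the TPBVP, then $\mathcal K_t^\mu(x,z)$ converges in $\mathscr X$ to the one of least norm. Otherwise, $\|\mathcal K_t^\mu(x,z)\|\to\infty$.*

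*Proof.* Write $w\doteq\epsilon\omega_n^2$, $\zeta\doteq\omega_{n,\mu}t$ and $\delta\doteq\omega_nt-\zeta$. Then

$$|\delta|\le\tfrac12t\omega_nw,\qquad|\operatorname{Im}\zeta|=t\omega_n(1+w^2)^{-1/4}\sin\big(\tfrac12\arctan w\big).$$

The last expression is $\asymp\omega_nw$ if $w\le1$, and $\asymp\epsilon^{-1/2}$ if $w\ge1$. Both $|\csc\zeta|$ and $|\cot\zeta|$ are at most $\coth|\operatorname{Im}\zeta|$. Hence (5) converges in $\mathscr X$ for each $\epsilon$, and, uniformly in $n$ and $\epsilon$,

$$|\csc\zeta|+|\cot\zeta|\lesssim1+|\delta|^{-1}.\tag{15}$$

A velocity $p\in\mathscr X$ solves the TPBVP precisely when

$$\sin(\omega_nt)\,\Pi_np=\omega_n\big(\Pi_nz-\cos(\omega_nt)\,\Pi_nx\big)\quad\text{for all }n.\tag{16}$$

The solution of least norm has $\Pi_np=0$ whenever $\sin(\omega_nt)=0$. For this solution,

$$\Pi_n\mathcal K_t^\mu(x,z)=\frac{\sin(\omega_nt)}{\sin\zeta}\,\Pi_np+\frac{\cos(\omega_nt)-\cos\zeta}{\sin\zeta}\,\omega_n\Pi_nx.$$

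By (15), both quotients are bounded when $|\delta|\ge1$. They are equal to $\cos\delta+\sin\delta\cot\zeta$ and $(\cos\delta-1)\cot\zeta-\sin\delta$, and so are $O(1)$ and $O(|\delta|)$ when $|\delta|\le1$. For fixed $n$, the second tends to zero, and the first tends to one unless $\sin(\omega_nt)=0$. Dominated convergence yields $\mathcal K_t^\mu(x,z)\to p$.

Conversely, suppose that $\mathcal K_t^\mu(x,z)$ is bounded along some sequence $\epsilon\to0$. Multiply the $n$-th term of (5) by $\sin\zeta$ and pass to the limit. This shows that any weak limit point satisfies (16). ∎

### 5.3 Example

For the string ($d=1$) and the square ($d=2$), Theorems 2.2 and 2.3 give the following values at almost every horizon.

| $\mu_i$ | string, $\sigma_S$ | string, $\kappa_S$ | square, $\sigma_S$ | square, $\kappa_S$ |
|---|---|---|---|---|
| $1/\log(i+2)$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
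| $1/i$ | $3$ | $2$ | $9/2$ | $7/2$ |
| $i^{-5}$ | $7/5$ | $1/2$ | $5/2$ | $3/2$ |
| $2^{-i}$ | $1$ | $1/3$ | $2$ | $4/3$ |

On the square, the two resonances exchange dominance in $\kappa_S$ at $a=5$. On the string with $\mu_i=1/i$, Theorem 5.2 gives the dimension $2/(\sqrt{4s+13}-3)$ for $s>3$. The corresponding Jarník–Besicovitch dimension for the exact problem is $2/(s+1)$.

The example in [3] is the unit square, with frequencies $\pi(n_1^2+n_2^2)^{1/2}$. Given large $R$, the usual greedy choice $n_1=\lfloor\sqrt R\rfloor-1$, $n_2=\lfloor(R-n_1^2)^{1/2}\rfloor$ gives $|R-n_1^2-n_2^2|\lesssim R^{1/4}$. Theorem 3.1 therefore applies with $g=3/2$. The convergence for all $x,z\in\mathscr X_2$ asserted in [3, Lemma 5.2] thus fails on this domain, for every sequence and every admissible horizon.

This failure need not come from the exact problem. Take $t=\sqrt3$. The integer $3(n_1^2+n_2^2)$ is never a square, so that $D_n\gtrsim1/\omega_n$, and $\mathcal K_t^0$ is bounded on $\mathscr X_2\times\mathscr X_2$. Nevertheless, for every real sequence $S$ for which this horizon is admissible, $\mathcal K_t^{\mu_i}(0,z)$ is unbounded for some $z\in\mathscr X_2$. The complex approximation of Theorem 5.3 converges for all such data.

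## 6 Conclusions

The Yosida limit in the stationary action method has been shown to require a number of derivatives that depends on the sequence of parameters. For regular spectra, which include strings, cubes and almost all boxes, and for sequences having an order, the critical exponents are determined at almost every horizon. In this setting, geometric sequences add nothing to the critical loss of the exact TPBVP, although the kernel operators still lose an additional third of a derivative. An imaginary value of $\mu^2$ restores convergence whenever a finite energy solution exists. Convergence at the critical exponents themselves is not decided here. For general domains, the bounds of Theorem 3.1 and Lemmas 3.3 and 3.5 apply under their stated hypotheses, but are not shown to coincide.

## References

[1] W. M. McEneaney and P. M. Dower, "The principle of least action and fundamental solutions of mass-spring and N-body two-point boundary value problems," *SIAM J. Control Optim.*, vol. 53, 2015.

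[2] P. M. Dower and W. M. McEneaney, "Solving two-point boundary value problems for a wave equation via the principle of stationary action and optimal control," *SIAM J. Control Optim.*, vol. 55, 2017.

[3] P. M. Dower and W. M. McEneaney, "Verifying fundamental solution groups for lossless wave equations via stationary action and optimal control," arXiv:1906.03592, 2019. All citations refer to the arXiv text.

[4] D. G. Bourgin and R. Duffin, "The Dirichlet problem for the vibrating string equation," *Bull. Amer. Math. Soc.*, vol. 45, 1939.

[5] A. Vest, "Observation of vibrating systems at different time instants," arXiv:1305.6461, 2013.

[6] V. Beresnevich, M. Dodson, S. Kristensen and J. Levesley, "An inhomogeneous wave equation and non-linear Diophantine approximation," *Adv. Math.*, vol. 217, 2008.

[7] C. Comstock, "Singular perturbation of the wave equation," *Applicable Analysis*, vol. 5, 1975.

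[8] E. Dimou and A. Seeger, "On pointwise convergence of Schrödinger means," arXiv:1906.03727, 2019.

[9] R. Seeley, "An estimate near the boundary for the spectral function of the Laplace operator," *Amer. J. Math.*, vol. 102, 1980.

[10] J. W. S. Cassels, "Some metrical theorems in Diophantine approximation. I," *Proc. Cambridge Philos. Soc.*, vol. 46, 1950.

[11] J. Bourgain, "A quantitative Oppenheim theorem for generic diagonal quadratic forms," arXiv:1604.02087, 2016.

[12] K. Matomäki and M. Radziwiłł, "Multiplicative functions in short intervals," *Ann. of Math.*, vol. 183, 2016.

[13] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.

[14] K. Ford, "Vinogradov's integral and bounds for the Riemann zeta function," *Proc. London Math. Soc.*, vol. 85, 2002.

[15] H. Koivusalo and M. Rams, "Mass transference principle: from balls to arbitrary shapes," arXiv:1812.08557, 2018.
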